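# FLAT PIECES OF MONOTONE ESTIMATORS AND THE SMALLEST BANDWIDTH FOR THEIR DIFFERENCE QUOTIENTS

Claude

*Autonomous unpublished manuscript*

> Gao, Xiong and Zhao (2018) self-normalize a monotone estimator by its own difference quotient. For Grenander-type estimators, they prove strong consistency of the quotient with bandwidths exceeding $n^{-1/3}(\log n)^4$. This paper determines how far the bandwidth can be lowered, among sequences $h_n\downarrow0$ with $nh_n^3$ nondecreasing. Their assumptions imply strong consistency if and only if $nh_n^3/\log n\to\infty$. In the current status model with positive Lipschitz densities, the condition is $nh_n^3/\log\log n\to\infty$. It is also necessary for every estimator that is weakly consistent throughout that model and uses only the responses within distance $h_n$. At these critical orders the quotient can vanish, because the monotone estimator has long flat pieces. Under Lipschitz conditions, we find the exact asymptotic probability of a flat piece of length up to $n^{-1/3}$ times a power of $\log n$, and a Gumbel limit for the longest standardized flat piece in an interior interval. For the current status and Grenander estimators, we also prove an integral test that decides whether the quotient vanishes infinitely often.

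## 1. Introduction.

The Grenander estimator of a monotone density and the nonparametric maximum likelihood estimator (NPMLE) for current status data have errors of order $n^{-1/3}$, with Chernoff's limit distribution [Prakasa Rao (1969), Groeneboom and Wellner (1992)]. The scale of the limit involves the derivative of the unknown function. Gao, Xiong and Zhao (2018) estimated this derivative by a difference quotient of the monotone estimator, and based self-normalized tests and confidence intervals on it. Their bandwidths are at least $n^{-1/3}\log n$, and their strong consistency result, Proposition 2.2(ii), needs more than $n^{-1/3}(\log n)^4$. Some lower limit is unavoidable. The estimator is a step function, and when a flat piece covers the window, the quotient is zero and the confidence interval collapses.

Much is known about the values of these estimators. Durot, Kulikov and Lopuhaä (2012) found the limit law of the supremum error, Dümbgen, Wellner and Wolff (2016) proved a law of the iterated logarithm, and Han and Kato (2022) gave Berry–Esseen bounds. Less is known about the flat pieces. Durot, Kulikov and Lopuhaä (2012) bounded the longest one by $O_P((\log n/n)^{1/3})$, but we know of no earlier result giving the constant or a limit law. For the limit model, Brownian motion with parabolic drift, Groeneboom (1989, 2011) described the faces of the convex minorant. Frachebourg and Martin (2000) found the tail of their length, which is the shock strength in Burgers turbulence. These results do not transfer directly to the estimators, since a uniformly small perturbation can split a face.

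In this paper, we give necessary and sufficient conditions for strong consistency of the quotient when $h_n\downarrow0$ and $nh_n^3$ is nondecreasing. They are cube-root counterparts of the conditions of Deheuvels (1974) for kernel density estimators. Under Lipschitz conditions on an interior interval, we then obtain the probability that the quotient vanishes and the limit law of the longest flat piece. For the current status and Grenander estimators, we also obtain an integral test for vanishing infinitely often.

There are two main tools. First, subtracting a small parabola from a path can only merge faces, a fact familiar as the merging of shocks. The subtraction leaves a margin that absorbs the error of a strong approximation. Second, we show that perturbations in a suitable Hölder ball multiply the probability of a long face by at most a constant. This estimate lets us carry out the blocking argument of Erdős (1942). Our proofs do not use the theorems of Gao, Xiong and Zhao (2018).

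Section 2 states the results. Section 3 derives them from an exponential inequality and two general theorems. Section 4 gives consequences for confidence intervals, and Section 5 proves the inequality and the general theorems.

## 2. Main results.

Let $a_1>a_2>\cdots$ be the zeros of the Airy function, and let $\chi$ be the function with $\int e^{isx}\chi(x)\,dx=2^{1/3}/\mathrm{Ai}(i2^{-1/3}s)$. For $x>0$, put
$$\mu(x)=2x\,(\chi*\chi)(x)\sum_{j\ge1}e^{2^{1/3}a_jx},\qquad \nu(x)=\int_x^\infty\mu,\qquad Q(x)=\int_x^\infty\nu .$$
Let $\Psi(x)=x^3/6+\kappa x$, where $\kappa=2^{1/3}|a_1|\approx2.9458$. We verify in Section 5.3 that, as $x\to\infty$,
$$\nu(x)\sim8\sqrt{2\pi}\,x^{1/2}e^{-\Psi(x)},\qquad Q(x)\sim16\sqrt{2\pi}\,x^{-3/2}e^{-\Psi(x)}.\tag{2.1}$$
A positive sequence $h_n\to0$ is called *regular* if, for large $n$, $h_n$ is nonincreasing and $nh_n^3$ is nondecreasing.

### 2.1. *Current status data.*

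Let $(T_i,\delta_i)$, $i\ge1$, be an i.i.d. sequence, where $T_i$ has distribution function $G$, $\delta_i\in\{0,1\}$, and $P(\delta_i=1\mid T_i)=F_0(T_i)$ for a distribution function $F_0$. Let $G_n$ be the empirical distribution function of $T_1,\dots,T_n$, and let $\delta_{(j)}$ be the response at the $j$th smallest of these times. The NPMLE $\hat F_n(t)$ is the left slope at $G_n(t)$ of the greatest convex minorant (GCM) of the points $(i/n,n^{-1}\sum_{j\le i}\delta_{(j)})$, $0\le i\le n$. It is zero if $G_n(t)=0$.

Fix a compact interval $J\subset(0,\infty)$ of positive length and a point $t_0\in J$. The following is (A1)–(A2) of Gao, Xiong and Zhao (2018), imposed on $J$.

**ASSUMPTION (A).** $F_0$ and $G$ are continuous. On a neighborhood of $J$, we have $0<F_0<1$, and $F_0$ and $G$ have strictly positive Lipschitz derivatives $f_0$ and $g$.

Define
$$\hat f_{n,h}(t)=\frac{\hat F_n(t+h)-\hat F_n(t)}h,\qquad \rho(t)=\Big(\frac{g(t)f_0(t)^2}{4F_0(t)(1-F_0(t))}\Big)^{1/3}.$$

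**THEOREM 2.1.** *Assume (A), and let $h_n$ be regular.*

(i) *If $nh_n^3/\log\log n\to\infty$, then $\hat f_{n,h_n}(t_0)\to f_0(t_0)$ almost surely. Otherwise this convergence has probability zero.*

(ii) *Suppose that $\liminf nh_n^3/\log\log n<\infty$. Let $f_n^*$ be a function of $T_1,\dots,T_n$ and of those $\delta_i$, $i\le n$, with $|T_i-t_0|\le h_n$. If $f_n^*\to f_0(t_0)$ in probability for every $F_0$ satisfying (A), then $P(f_n^*\to f_0(t_0))=0$ for every such $F_0$.*

The next two theorems describe when the quotient vanishes.

**THEOREM 2.2.** *Assume (A), fix $\beta\ge1$, and write $x=\rho(t)n^{1/3}h$. Uniformly for $t\in J$ and $1\le x\le(\log n)^\beta$,*
$$P\big(\hat f_{n,h}(t)=0\big)/Q(x)\to1 .$$

**THEOREM 2.3.** *Assume (A), and let $x_n=\rho(t_0)n^{1/3}h_n$ be positive and eventually nondecreasing. Then $P(\hat f_{n,h_n}(t_0)=0\text{ infinitely often})$ is $0$ or $1$ according as*
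$$\sum_n n^{-1}x_n^{3/2}\exp\{-x_n^3/6-\kappa x_n\}\tag{2.2}$$
*converges or diverges.*

For a positive Lipschitz function $w$ on $J$, let $M_n(w)=n^{1/3}\sup_I\int_Iw$, where $I$ ranges over the subintervals of $J$ on which $\hat F_n$ is constant. The choice $w=1$ gives the rescaled length of the longest flat piece, and $w=\rho$ gives the standardized length.

**THEOREM 2.4.** *Assume (A).*

(i) *With $\Theta_n(x)=n^{1/3}\int_J\rho(t)\,\nu\big(x\rho(t)/w(t)\big)\,dt$,*
$$\sup_{x>0}\big|P(M_n(w)\le x)-e^{-\Theta_n(x)}\big|\to0 .$$
*In particular, for every real $y$,*
$$P\Big(\Psi(M_n(\rho))-\tfrac13\log n-\tfrac16\log(2\log n)-\log\Big(8\sqrt{2\pi}\int_J\rho\Big)\le y\Big)\to\exp(-e^{-y}).$$

(ii) *Almost surely,*
$$M_n(\rho)=(2\log n)^{1/3}-\frac{2\kappa}{(2\log n)^{1/3}}+O\Big(\frac{\log\log n}{(\log n)^{2/3}}\Big).$$

### 2.2. *Grenander-type estimator.*

Let $\lambda$ be monotone on $[0,1]$, and let $\Lambda_n$ be a cadlag step process estimating $\Lambda(t)=\int_0^t\lambda$. The estimator $\hat\lambda_n$ is the left slope of the GCM of $\Lambda_n$ if $\lambda$ increases, and of its least concave majorant if $\lambda$ decreases. Put $\hat\lambda^{(1)}_{n,h}(t)=(\hat\lambda_n(t+h)-\hat\lambda_n(t))/h$, and let $t_0\in J\subset(0,1)$. The first two assumptions below are those of Gao, Xiong and Zhao (2018).

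**(GA1)** $\lambda$ is differentiable, and $|\lambda'|$ is bounded away from $0$ and $\infty$.

**(GA2)** There is an increasing $L$ on $[0,1]$, twice differentiable with $L'>0$ on $(0,1)$, such that each $\Lambda_n$ can be coupled with a Brownian motion or bridge $W$ satisfying
$$P\Big(\sup_{[0,1]}|n(\Lambda_n-\Lambda)-n^{1/2}W\circ L|\ge C_0\log n+r\Big)\le C_0e^{-c_0r},\qquad 0\le r\le n .$$

**(GA3)** $\lambda'$ and $L'$ are Lipschitz on a neighborhood of $J$.

These assumptions do not restrict the dependence between different sample sizes, and this raises the threshold.

**THEOREM 2.5.** *Let $h_n$ be regular.*

(i) *If $nh_n^3/\log n\to\infty$, then (GA1) and (GA2) imply $\hat\lambda^{(1)}_{n,h_n}(t_0)\to\lambda'(t_0)$ almost surely.*

(ii) *Otherwise this convergence has probability zero for $\lambda(t)=t$ and $\Lambda_n(t)=n^{-1}\sum_{i\le nt}(i/n+\varepsilon_{i,n})$, where all the $\varepsilon_{i,n}$ are independent $N(0,1)$ variables. This model satisfies (GA1)–(GA3).*

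**THEOREM 2.6.** *Assume (GA1)–(GA3), and put $\rho=(\lambda'^2/(4L'))^{1/3}$. Then Theorems 2.2 and 2.4(i) hold for $\hat\lambda_n$ and $\hat\lambda^{(1)}_{n,h}$. Theorems 2.3 and 2.4(ii) also hold for the Grenander estimator, where $\Lambda_n$ is the empirical distribution function of the first $n$ terms of one i.i.d. sequence with density $\lambda$, and $L=\Lambda$.*

## 3. Proofs of the main results.

We write $\hat\lambda_n=\hat F_n$ and $\lambda=F_0$ in the current status model. In the Grenander-type model we take $\lambda$ increasing, after a change of sign. The *sequential models* are the current status and Grenander models. Positive constants $c,C$ may change from line to line.

Let $Z$ be lower semicontinuous, either on a compact interval or on $\mathbb R$ with superlinear growth. For $u<v$, put
$$\Delta_{u,v}Z(s)=Z(s)-\frac{v-s}{v-u}Z(u)-\frac{s-u}{v-u}Z(v).$$
Call $[u,v]$ a *$b$-chord* of $Z$ if $\Delta_{u,v}Z\ge-b$ on $[u,v]$. Say that $Z$ is *$b$-flat* on an interval $I$ if some $b$-chord contains $I$. We omit $b$ when it is zero. A *face* is a maximal interval on which the GCM is affine. Faces are chords, and every chord lies in a face. Since the GCM is affine on any interval where it does not touch $Z$,
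$$\Delta_{u,v}Z>0\text{ on }I\subset(u,v)\quad\Longrightarrow\quad Z\text{ is flat on }I.\tag{3.1}$$

The next three results are proved in Section 5.

**LEMMA 3.1.** *Assume (A), or (GA1) and (GA2). For $t$ in a neighborhood of $J$ and all sufficiently small $u>0$,*
$$P(|\hat\lambda_n(t)-\lambda(t)|>u)\le Ce^{-cnu^3}.$$
*Under (A), the same bound holds for $P(\sup_{m\ge n}|\hat F_m(t)-F_0(t)|>u)$. Under (GA2), it suffices that $\lambda$ be monotone and Lipschitz, and the constants depend on $\lambda$ only through its Lipschitz constant.*

Fix $\beta\ge1$ and set
$$R=(\log n)^{4\beta},\qquad\eta=n^{-1/15},\qquad t[s]=t+s/(\rho(t)n^{1/3}).$$

**THEOREM 3.1.** *Assume (A), or (GA1)–(GA3). On a suitable probability space there are, for large $n$ and $t\in J$, two-sided Wiener processes $W_{n,t}$ and events $\Omega_{n,t}$ with $P(\Omega_{n,t}^c)\le Ce^{-R}$ such that the following holds. Write $Y^\pm_{n,t}(s)=W_{n,t}(s)+(1\pm\eta)s^2$.*

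(a) *On $\Omega_{n,t}$, for all $p,q\in[-R,R]$ with $q-p\ge1$:*

- *if $\hat\lambda_n$ is constant on $[t[p],t[q]]$, then $Y^-_{n,t}$ is flat on $[p+2\eta,q-2\eta]$;*
- *if $[p,q]$ is a chord of $Y^+_{n,t}$, then $\hat\lambda_n$ is constant on $[t[p+2\eta],t[q-2\eta]]$.*

(b) *If points $z_k\in J$ satisfy $z_{k+1}=z_k[R/2]$, the restrictions of the $W_{n,z_k}$ to $[0,R/2-1]$ are independent.*

(c) *In the sequential models, $W_{n,t}(s)=n^{-1/3}K_t(n,n^{-1/3}s)$ for a Brownian sheet $K_t$ on $[0,\infty)\times\mathbb R$. On $\Omega_{n,t}$, if $1\le q\le R$ and $\hat\lambda_n$ is constant on $[t,t[q]]$, then $W_{n,t}(s)+s^2$ is $n^{-1/7}$-flat on $[0,q-n^{-1/7}]$.*

Let $Y(s)=W(s)+s^2$, with $W$ a two-sided Wiener process. The law of its set of chords is translation invariant. By scaling, the chords of $W(s)+as^2$ are distributed as those of $Y$ multiplied by $a^{-2/3}$.

**THEOREM 3.2.** (a) *$Y$ is flat on $[0,x]$ with probability $Q(x)$. For large $x$, the probability that a face of length at least $x$ meets a given interval of length $D\ge0$ is at most $(D+2x)\nu(x)$.*

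(b) *If $x\to\infty$, $D/x\to\infty$ and $D\nu(x)\to0$, then $[0,D]$ contains a chord of $Y$ of length at least $x$ with probability $(1+o(1))D\nu(x)$.*

(c) *For a Brownian sheet $K$, let $H_n(x)$ be the event that $Y_n(s)=n^{-1/3}K(n,n^{-1/3}s)+s^2$ is $n^{-1/7}$-flat on $[0,x]$. Let $m\le n$ and $x\le y$ be large, with $x\le\log m$ and $y\le\log n$. Then*
$$P\Big(\bigcup_{m\le j\le n}H_j(x)\Big)\le CQ(x)\quad\text{if }(n/m-1)x^3\le10,\tag{3.2}$$
$$P(H_m(x)\cap H_n(y))\le\begin{cases}CQ(x)e^{-cx^3(1-m/n)},&n/m\le y^7,\\ CQ(x)Q(y),&n/m>y^7.\end{cases}\tag{3.3}$$

By (2.1) and continuity,
$$Q(x')/Q(x)\to1\ \text{ and }\ \nu(x')/\nu(x)\to1\qquad\text{if }x\ge1\text{ and }x^2|x'-x|\to0.\tag{3.4}$$
The next three proofs cover both models, so they also prove Theorem 2.6.

**PROOF OF THEOREM 2.2.** The quotient vanishes exactly when $\hat\lambda_n$ is constant on $[t,t[x]]$. By Theorems 3.1(a) and 3.2(a), this has probability at most
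$$Q\big((1-\eta)^{2/3}(x-4\eta)\big)+Ce^{-R}.$$
Conversely, it occurs on $\Omega_{n,t}$ if a face of $Y^+_{n,t}$ of length at most $R$ contains $[-2\eta,x+2\eta]$. A face longer than $R$ contains $0$ with probability at most $Ce^{-R}$. The probability is therefore at least
$$Q\big((1+\eta)^{2/3}(x+4\eta)\big)-Ce^{-R}.$$
Since $\eta x^3\to0$ and $e^{-R}=o(Q(x))$ uniformly, (3.4) completes the proof. $\square$

**PROOF OF THEOREM 2.3.** Let $E_n$ be the event that the quotient vanishes, and put $l_n=(\log\log n)^{1/3}$. Suppose first that $l_n\le x_n\le2l_n$. For large $k$, set
$$n_k=\lfloor e^{k/\log k}\rfloor,\qquad y_k=x_{n_k}-x_{n_k}^{-2},\qquad Q_k=Q(x_{n_k}).$$
Then $Q(y_k)\le CQ_k$ by (2.1), and $n_{k+1}/n_k-1\sim1/\log k\sim l_{n_k}^{-3}$. Hence $\sum_{n_k<n\le n_{k+1}}x_n^3/n$ is bounded away from $0$ and $\infty$. By (2.1) and monotonicity, (2.2) converges if and only if $\sum Q_k<\infty$. By Theorem 3.1(c),
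$$E_n\cap\Omega_{n,t_0}\subset H_n(y_k),\qquad n_k\le n\le n_{k+1}.$$
If $\sum Q_k<\infty$, then (3.2) and the Borel–Cantelli lemma show that only finitely many $E_n$ occur.

Let $\sum Q_k=\infty$, and put $A_k=E_{n_k}\cap\Omega_{n_k,t_0}$. Theorem 2.2 gives $P(A_k)\sim Q_k$. For $k<l$ we have $\log(n_l/n_k)\ge c(l-k)/\log l$. So if $n_l/n_k\le y_l^7$ and $k$ is large, then
$$l-k\le(\log k)^2,\qquad y_k^3(1-n_k/n_l)\ge c\min(l-k,\log k).$$
By (3.3), the sum of $P(A_k\cap A_l)$ over these $l$ is at most $CQ_k$. For all other $l>k$, $P(A_k\cap A_l)\le CQ_kQ_l$. Thus, for large $N$,
$$\sum_{k,l\le N}P(A_k\cap A_l)\le C\Big(\sum_{k\le N}P(A_k)\Big)^2 .$$
By Kochen and Stone (1964), infinitely many $A_k$ occur with positive probability. The event that infinitely many $E_n$ occur is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law.

For general $x_n$, put $x_n^*=\max(l_n,\min(x_n,2l_n))$. The series (2.2) converges for the sequence $2l_n$. If $x_n\le l_n$ for infinitely many $n$, it diverges for both $x_n$ and $x_n^*$, because its partial sums at those $n$ are at least $ce^{-\Psi(l_n)}\log n$. Otherwise $x_n^*=\min(x_n,2l_n)$ eventually. In either case, the series for $x_n$ and $x_n^*$ converge or diverge together.

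If they converge, then $x_n^*\le x_n$ eventually, and the result for $x_n^*$ applies. If they diverge, the estimator is constant on $[t_0,t_0[x_n^*]]$ infinitely often, but on $[t_0,t_0[2l_n]]$ only finitely often. So the former happens infinitely often with $x_n^*<2l_n$, and then $x_n\le x_n^*$. $\square$

**PROOF OF THEOREM 2.4.** (i) By monotonicity in $x$, it suffices to consider $x$ with $\Theta_n(x)=\theta$, for each fixed $\theta>0$. For use in (ii), we also allow $\theta=(\log n)^2$ up to (3.5). In both cases $x\asymp(\log n)^{1/3}$. By (2.1), $\nu(x\rho(t)/w(t))$ changes by a bounded factor when $t$ moves by $1/\log n$. Hence it is at most $C(\log n)^3n^{-1/3}$ on $J$.

Put $D=R/2$, $z_0=\min J$ and $z_{k+1}=z_k[D]$. Let $z_m$ be the last of these points in $J$, and write $x_k=x\rho(z_k)/w(z_k)$. For $k<m$, let $B_k^\pm$ be the event that $[0,D-1]$ contains a chord of $Y^\pm_{n,z_k}$ of length at least $x_k\pm5\eta$. For each sign these events are independent, by Theorem 3.1(b). By Theorem 3.2(b) and (3.4),
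$$P(B_k^\pm)\sim D\nu(x_k)\to0\ \text{ uniformly in }k,\qquad\sum_{k<m}D\nu(x_k)\sim\theta .$$

We work on $\bigcap_k\Omega_{n,z_k}$, whose complement has probability $o(n^{-2})$. For subintervals of $J$ with $0\le p<q\le R$,
$$n^{1/3}\int_{z_k[p]}^{z_k[q]}w=(q-p)w(z_k)/\rho(z_k)+o(\eta).$$
So each $B_k^+$ implies $M_n(w)>x$, by Theorem 3.1(a). Therefore
$$P(M_n(w)\le x)\le e^{-(1+o(1))\theta}+o(n^{-2}).\tag{3.5}$$

Conversely, if $M_n(w)>x$, the estimator is constant on $[z_k[p],z_k[p+x_k-\eta]]$ for some $k\le m$ and $0\le p<D$. Then $Y^-_{n,z_k}$ has a face of length at least $x_k-5\eta$ that meets $[0,D+1]$. If $k<m$ and $B_k^-$ fails, this face contains $0$ or meets $[D-1,D+1]$. For fixed $\theta$, Theorem 3.2(a) gives
$$P\Big(\{M_n(w)>x\}\setminus\bigcup_{k<m}B_k^-\Big)\le C\sum_{k<m}x_k\nu(x_k)+CD\nu(x_m)+o(1)\to0 .$$
Hence $P(M_n(w)\le x)\to e^{-\theta}$. The Gumbel form follows from (2.1).

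(ii) The claim is equivalent to $\Psi(M_n(\rho))=\frac13\log n+O(\log\log n)$. The lower bound follows from (3.5) with $\theta=(\log n)^2$ and the Borel–Cantelli lemma.

For the upper bound, take $n_k=\lfloor e^{\sqrt k}\rfloor$ and define $x$ by $\Psi(x)=\frac13\log n_k+4\log\log n_k$. Then $(n_{k+1}/n_k-1)x^3\to1$. Take a grid in $J$ of mesh $n_k^{-1/3}/\log n_k$. If $M_n(\rho)>x+2x^{-2}$ for some $n\in[n_k,n_{k+1}]$, then $\hat\lambda_n$ is constant on $[t,t[x+x^{-2}]]$ for some grid point $t$. By Theorem 3.1(c) and (3.2), this has probability at most
$$Cn_k^{1/3}(\log n_k)\,Q(x)\le Ck^{-3/2}.$$
This is summable, and $\Psi(x+2x^{-2})=\Psi(x)+O(1)$. $\square$

The last two proofs use a standard consequence of the data processing inequality for the Kullback–Leibler divergence:
$$P'(A)\ge\tfrac12\quad\Longrightarrow\quad P(A)\ge\tfrac14\exp\{-2\,\mathrm{KL}(P',P)\}.\tag{3.6}$$

**PROOF OF THEOREM 2.1.** We begin with (ii). Let $\zeta$ be smooth and supported near $t_0$, with $\zeta(t_0)=0$ and $\zeta'(t_0)=1$. For small $\epsilon>0$, $F_0+\epsilon\zeta$ satisfies (A); write $P_\epsilon$ for the corresponding law. The events $A_n=\{f_n^*>f_0(t_0)+\epsilon/2\}$ satisfy $P_\epsilon(A_n)\to1$. They depend only on the reduced observations $(T_i,\delta_iI_{\{|T_i-t_0|\le h_n\}})$. The divergence between the laws of one reduced observation under $P_\epsilon$ and $P_0$ is at most $C\epsilon^2h_n^3$.

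Put $n_k=\lceil e^{k^2}\rceil$. Since $nh_n^3$ is nondecreasing, there are $C_1$ and arbitrarily large $m$ such that $n_kh_{n_k}^3\le C_1\log m$ for all $k\in[m/2,m]$. Let $q_k^\epsilon$ be the $P_\epsilon$-probability of $A_{n_k}$ when the first $n_{k-1}$ observations are held fixed. Then $P_\epsilon(q_k^\epsilon<1/2)\to0$.

The variable $q_k^\epsilon$ depends on $n_{k-1}$ reduced observations with window $h_{n_k}$. For $k\in[m/2,m]$, their total divergence is at most $Ce^{-k}\log m$. By Pinsker's inequality, $P_0(q_k^\epsilon<1/2)\to0$ uniformly in these $k$.

Fix $\epsilon$ so small that (3.6) gives $q_k^0\ge m^{-1/2}/4$ whenever $q_k^\epsilon\ge1/2$. With $P_0$-probability tending to one, this holds for at least $m/4$ values of $k$. Hence $\sum_kq_k^0=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_{n_k}$ occur, which proves (ii).

For (i), we claim that for each $\epsilon>0$ there is $D$ such that every regular $v_n$ with $nv_n^3\ge D\log\log n$ for large $n$ satisfies
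$$\limsup_n\,v_n^{-1}\sup_{|t-t_0|\le v_n}|\hat F_n(t)-F_0(t)|\le\epsilon\quad\text{a.s.}\tag{3.7}$$
Indeed, for $N=2^k\le n\le2N$ we have $v_N/2\le v_n\le v_N$. Take $u=\epsilon v_N/4$, and partition $[t_0-v_N,t_0+v_N]$ by a bounded number of points between which $F_0$ increases by at most $u$. Apply the maximal form of Lemma 3.1 at these points. By monotonicity, the supremum in (3.7) is at most $2u\le\epsilon v_n$ for all these $n$, except with probability $C_\epsilon\exp(-c\epsilon^3D\log\log N)$. This is summable in $k$ when $D$ is large. Taking $v_n=h_n$ proves the first assertion of (i).

Now let $\liminf nh_n^3/\log\log n<\infty$. If $nh_n^3$ is bounded, the quotient vanishes infinitely often by Theorem 2.3. Suppose instead that $nh_n^3\to\infty$. Take $D$ for $\epsilon=f_0(t_0)/5$, and put
$$v_n=2\max\{h_n,(D\log\log n/n)^{1/3}\}.$$
Let $f_n^*$ be the quotient with bandwidth $h_n$ computed from the observations with $|T_i-t_0|\le v_n$ only. Between two contact points, a GCM does not depend on the rest of the diagram. So $f_n^*=\hat f_{n,h_n}(t_0)$ whenever
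$$\hat F_n(t_0-v_n)<\hat F_n(t_0)\quad\text{and}\quad\hat F_n(t_0+v_n/2)<\hat F_n(t_0+v_n).$$
Under $F_0$, this holds eventually almost surely, by (3.7). Under any distribution satisfying (A), Lemma 3.1 shows that it holds with probability tending to one and that $\hat f_{n,h_n}(t_0)$ is weakly consistent. Thus (ii) applies to $f_n^*$ with window $v_n$, and the result follows. $\square$

**PROOF OF THEOREM 2.5.** Part (i) follows from Lemma 3.1 with $u=\epsilon h_n$, applied at $t_0$ and $t_0+h_n$, and the Borel–Cantelli lemma.

For (ii), realize the partial sums of the errors as the values of a Wiener process at the integers. Bounding its oscillation on unit intervals gives (GA2) with $L(t)=t$, uniformly over regression functions with bounded Lipschitz norm. The estimators for different $n$ are independent. If $nh_n^3$ is bounded, the quotient vanishes with probability bounded below, by Theorem 2.6, and so it vanishes infinitely often.

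If $nh_n^3\to\infty$, let $A_n=\{\hat\lambda^{(1)}_{n,h_n}(t_0)>1+\epsilon/2\}$ with $\epsilon\le1/2$. Under the regression function $t+\epsilon(h_n-|t-t_0-h_n|)_+$, Lemma 3.1 shows that $A_n$ has probability tending to one. By (3.6), $P(A_n)\ge\frac14\exp(-C\epsilon^2nh_n^3)$. For some $C_1$ and arbitrarily large $N$, we have $nh_n^3\le C_1\log N$ for all $n\in[N/2,N]$. So $\sum P(A_n)=\infty$ for small $\epsilon$, and infinitely many $A_n$ occur. $\square$

## 4. Applications.

We consider the current status model under (A).

### 4.1. *Pointwise confidence intervals.*

The length of the interval of Gao, Xiong and Zhao (2018) contains the cube root of the quotient as a factor. When the quotient vanishes, the interval degenerates at every nominal level. For their bandwidth $n^{-1/3}\log n$, Theorem 2.2 shows that this has probability $(1+o(1))Q(\rho(t_0)\log n)$.

Suppose that the interval is recomputed as data accumulate. If
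$$\Psi(x_n)=\log\log n+\theta\log\log\log n,$$
Theorem 2.3 shows that the quotient is eventually positive if and only if $\theta>3/2$. For $h_n=(a\log\log n/n)^{1/3}$, it is eventually positive if and only if
$$a\ge\frac{24F_0(t_0)(1-F_0(t_0))}{g(t_0)f_0(t_0)^2}.$$
Equality is allowed because of the Airy term $\kappa x_n$. In the classical law of the iterated logarithm, by contrast, the critical boundary is crossed infinitely often.

### 4.2. *Simultaneous use on an interval.*

Apply Theorem 2.4(ii) to $J$, and to short subintervals containing a minimizer of $\rho$. The length $\ell_n$ of the longest flat piece in $J$ then satisfies
$$\frac{n\ell_n^3}{\log n}\to a_J:=8\max_J\frac{F_0(1-F_0)}{gf_0^2}\quad\text{a.s.}$$
Let $h_n=(a\log n/n)^{1/3}$. If $a>a_J$, the quotient is eventually positive at every $t$ with $[t,t+h_n]\subset J$. If $a<a_J$, it vanishes at some such $t$ for all large $n$.

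## 5. Proofs of Lemma 3.1 and Theorems 3.1 and 3.2.

Sections 5.1 and 5.2 reduce the estimators to Brownian motion. Section 5.3 counts the faces of $Y$, Section 5.4 proves the stability estimate, and Section 5.5 applies it to the Brownian sheet.

### 5.1. *Proof of Lemma 3.1.*

Bounds of this kind are standard; see Groeneboom, Hooghiemstra and Lopuhaä (1999). Put $a=\lambda(t)+u$ and $t'=t+c_1u$, with $c_1$ so small that $\lambda(t')\le a-u/2$.

In the current status model, the max-min formula shows that $\hat F_m(t)>a$ implies
$$S_m:=\sup_{s\le t}\frac1m\sum_{i\le m}(\delta_i-a)I_{\{s<T_i\le t'\}}\ge0 .$$
As a supremum of reverse martingales, $S_m$ is a reverse submartingale. By Doob's inequality, $S_m\ge0$ for some $m\ge n$ with probability at most $Ee^{2unS_n}$.

Condition on the $T_i$. For $T_i\le t'$, Hoeffding's lemma gives
$$Ee^{2u(\delta_i-a)}\le e^{-u^2/2},\qquad Ee^{4u(\delta_i-a)}\le1 .$$
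Let $M\ge0$ be the maximum of the partial sums of $\delta_i-a$, taken leftward from $t$. The second bound gives $P(M>z)\le e^{-4uz}$, so $Ee^{2uM}\le2$. With $N$ the number of $T_i\in(t,t']$, $i\le n$,
$$Ee^{2unS_n}\le2Ee^{-u^2N/2}\le2e^{-cnu^3}.$$
Downward deviations are treated in the same way, with $a=\lambda(t)-u$ and the sums of $a-\delta_i$ over $t-c_1u<T_i\le s$, $s\ge t$.

In the Grenander-type model, replace $\Lambda_n$ by its lower semicontinuous version, which preserves the GCM and (GA2). We may assume that $n$ is large and $nu^3\ge1$. If $\hat\lambda_n(t)>a$, then for some $s<t$,
$$(\Lambda_n-\Lambda)(t')-(\Lambda_n-\Lambda)(s)\ge u(t'-s)/2 .$$
Here $t'-s\ge c_1u$ and $L(t')-L(s)\le C(t'-s)$. Write $W=B$, or $W(r)=B(r)-rB(1)$, with $B$ a Wiener process. Except with probability $Ce^{-cnu^2}$, the coupling error and the term in $B(1)$ together contribute at most $u(t'-s)/4$. We are left with
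$$B(L(t'))-B(L(s))\ge cn^{1/2}u\,\{u+L(t')-L(s)\}\quad\text{for some }s<t .$$
By the formula for crossing a line, this has probability at most $e^{-cnu^3}$. Downward deviations are symmetric. $\square$

### 5.2. *Proof of Theorem 3.1.*

In this subsection $\rho$, $g$, $F_0$ and $L'$ without an argument are evaluated at $t$, and $\epsilon=n^{-1/7}$. In the Grenander-type model, with $\Lambda_n$ lower semicontinuous, put $\xi(s)=s$ and
$$Z(s)=n^{2/3}(\rho/L')^{1/2}\{\Lambda_n(t[s])-\Lambda_n(t)-\lambda(t)(t[s]-t)\}.$$
In the current status model, let
$$N_j(s)=\sum_{i\le n}I_{\{\delta_i=j\}}\big(I_{\{T_i\le t[s]\}}-I_{\{T_i\le t\}}\big),\qquad\sigma=\Big(\frac{\rho}{gF_0(1-F_0)}\Big)^{1/2}.$$
Define $Z$ by linear interpolation from
$$\xi(s)=n^{-2/3}\frac\rho g\{N_0(s)+N_1(s)\},\qquad Z(\xi(s))=n^{-1/3}\sigma\{(1-F_0)N_1(s)-F_0N_0(s)\}.$$
In both models, $\hat\lambda_n(t[s])$ is a strictly increasing affine function of the left slope of the GCM of $Z$ at $\xi(s)$.

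*The Wiener processes.* Under (GA2), take $B$ as in Section 5.1, extended to $\mathbb R$. With $d=L'/(\rho n^{1/3})$, put
$$W_{n,t}(s)=d^{-1/2}\{B(L(t)+ds)-B(L(t))\}.$$

In the sequential models we use instead Theorem 4 of Komlós, Major and Tusnády (1975). It provides i.i.d. uniform variables $U_i$ and a Brownian sheet $B$ such that, for all $n\ge2$ and $r>0$,
$$P\Big(\sup_{0\le u\le1}\Big|\sum_{i\le n}(I_{\{U_i\le u\}}-u)-B(n,u)+uB(n,1)\Big|>(C\log n+r)\log n\Big)\le Ce^{-cr}.$$
For the Grenander estimator, $U_i$ is $\Lambda$ evaluated at the $i$th observation. Up to sign, we take
$$K_t(r,z)=(\rho/L')^{1/2}\{B(r,L(t)+L'z/\rho)-B(r,L(t))\}.$$
For current status data, let $L_1(t)=P(T_1\le t,\delta_1=1)$ and $L_0(t)=P(\delta_1=1)+P(T_1\le t,\delta_1=0)$. Then $U_i=L_{\delta_i}(T_i)$ is uniform, and $N_j(s)$ is the signed count of the $U_i$ between $L_j(t)$ and $L_j(t[s])$. We take
$$K_t=\sigma\{(1-F_0)B_1-F_0B_0\},\qquad B_j(r,z)=B(r,L_j(t)+L_j'(t)z/\rho)-B(r,L_j(t)).$$
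For small $|z|$, $B_0$ and $B_1$ use disjoint strips of $B$, and a variance calculation shows that $K_t$ is a standard Brownian sheet. In both models, extend $K_t$ to all $z$ with independent increments, and define $W_{n,t}$ as in (c).

On $[0,R/2-1]$, $W_{n,z_k}$ uses only the increments of $B$ between $L(z_k)$ and $L(z_{k+1})$, or between $L_j(z_k)$ and $L_j(z_{k+1})$. This proves (b).

*The error.* For $|s|\le4R$, the difference $Z(\xi(s))-W_{n,t}(s)-s^2$ has four parts. Outside an event of probability $Ce^{-R}$, they are bounded as follows.

1. The coupling error is $O(R^2n^{-1/3})$, on taking $r=CR$.
2. The drift is $s^2+O(R^3n^{-1/3})$, by the Lipschitz conditions and the choice of $\rho$.
3. The term in $B(1)$ or $B(n,1)$ is $O(R^2n^{-1/6})$.
4. Linearizing $L$ or $L_j$ shifts the time argument of a Wiener process by $O(R^2n^{-1/3})$ on the scale of $s$. All increments over such lags within $[-CR,CR]$ are at most $R^2n^{-1/6}$, except with probability $Cne^{-cR^2}$.

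The same coupling gives $\xi(s)-s=O(R^2n^{-1/3})$. In the current status model the interpolation nodes are $O(n^{-2/3})$ apart. So the increment bound in item 4 yields, for large $n$,
$$\sup_{|s|\le4R}|\xi(s)-s|\le\epsilon,\qquad\sup_{|s|\le3R}|Z(s)-W_{n,t}(s)-s^2|\le\epsilon/2 .\tag{5.1}$$
By Lemma 3.1, except with probability $Ce^{-cR^3}$,
$$\hat\lambda_n(t[-2R])<\hat\lambda_n(t[-R]),\qquad\hat\lambda_n(t[R])<\hat\lambda_n(t[2R]).\tag{5.2}$$
Let $\Omega_{n,t}$ be the event that (5.1) and (5.2) hold.

*The comparison.* Suppose that $\hat\lambda_n$ is constant on $[t[p],t[q]]$. Then $[\xi(p),\xi(q)]$ lies in a face $[u,v]$ of $Z$, and (5.2) places this face in $[-3R,3R]$. By (5.1), it is an $\epsilon$-chord of $W_{n,t}(s)+s^2$. Since $\xi(0)=0$, this proves (c). On $[u+\eta,v-\eta]$,
$$\Delta_{u,v}Y^-_{n,t}(s)\ge\eta(s-u)(v-s)-\epsilon\ge\eta^2/2-\epsilon>0,$$
so (3.1) gives the first part of (a).

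If $[p,q]$ is a chord of $Y^+_{n,t}$, then likewise $\Delta_{p,q}Z(s)\ge\eta(s-p)(q-s)-\epsilon>0$ on $[p+\eta,q-\eta]$. So $Z$ is flat there, and (5.1) gives the second part of (a). $\square$

### 5.3. *Faces of the limit process.*

We use the following results of Groeneboom (1989, Corollaries 3.3 and 3.4 and Theorem 4.1); see also Groeneboom (2011). The process $V(a)=\operatorname{argmin}_s\{W(s)+(s-a)^2\}$ is a pure jump Markov process, and $V(a)-a$ has density $\chi(s)\chi(-s)/2$. Given $V(a)=s$, jumps of size $u$ occur at rate
$$4u\,\frac{\chi(s+u-a)}{\chi(s-a)}\sum_je^{2^{1/3}a_ju}\,du .$$
The function $\chi$ is positive, bounded and integrable, and $\chi(x)\sim4xe^{-2x^3/3}$ as $x\to\infty$.

The jumps of $V$ are the faces of $Y$. Multiply the rate by the density and integrate over $a$. The mean number of faces with left end in $ds$ and length in $du$ is then $\mu(u)\,ds\,du$.

To verify (2.1), write $(\chi*\chi)(u)=\int\chi(u/2+y)\chi(u/2-y)\,dy$. The range $|y|>u/2$ contributes $O(ue^{-2u^3/3})$. On the remaining range, substitute $y=z/\sqrt u$ and use dominated convergence to get
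$$(\chi*\chi)(u)\sim4u^2e^{-u^3/6}\int e^{-2uy^2}dy=2\sqrt{2\pi}\,u^{3/2}e^{-u^3/6}.$$
Thus $\mu(u)\sim4\sqrt{2\pi}\,u^{5/2}e^{-\Psi(u)}$, which is the tail found by Frachebourg and Martin (2000) in another normalization. Integrating twice gives (2.1).

**PROOF OF THEOREM 3.2(a) AND (b).** At most one face contains $[0,x]$, and the mean number is $\int_x^\infty(u-x)\mu(u)\,du=Q(x)$. The mean number of faces of length at least $x$ that meet $[0,D]$ is
$$\int_x^\infty(D+u)\mu(u)\,du=(D+x)\nu(x)+Q(x).$$
This proves (a) and the upper bound in (b).

Let $q_k$ be the probability that $[0,D]$ contains $k$ chords of length at least $x$ with disjoint interiors. The first right end of such a chord in $[0,\infty)$ is a stopping time. After it, $Y$ is an independent copy of itself plus an affine function. Hence $q_k\le q_1^k$. Counting the faces of length at least $x$ inside $[0,D]$ gives
$$\frac{q_1}{1-q_1}\ge\int_x^D(D-u)\mu(u)\,du\ge(D-x)\nu(x)-Q(x),$$
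which proves the lower bound. $\square$

### 5.4. *Stability of a long face.*

We start with a bound that loses a factor $e^{Cx}$, and then remove the loss by convexity. Throughout, $x$ and $\ell$ exceed a sufficiently large constant.

**LEMMA 5.1.** *For $b\ge0$, $P(Y\text{ is }b\text{-flat on }[0,x])\le\exp\{-x^3/6+Cx(1+b)\}$.*

PROOF. We may assume $b\le x^2/10$, since otherwise the bound exceeds one. If $[u,v]\supset[0,x]$ is a $b$-chord, integrating $\Delta_{u,v}Y\ge-b$ gives
$$S(u,v):=\int_u^v\Big(\frac{u+v}2-s\Big)dW(s)\ge\frac{(v-u)^3}6-b(v-u).$$
Take integers $i,j\ge0$, and put $u_0=-i/x$, $v_0=x+j/x$ and $\ell=v_0-u_0$. For $u\in[u_0-1/x,u_0]$ and $v\in[v_0,v_0+1/x]$, integration by parts gives
$$S(u,v)\le S(u_0,v_0)+|W(v_0)-W(u_0)|+\ell\omega,$$
where
$$\omega=\sup_{0\le r\le1/x}|W(u_0-r)-W(u_0)|+\sup_{0\le r\le1/x}|W(v_0+r)-W(v_0)|.$$
The three terms are independent, and $S(u_0,v_0)$ is $N(0,\ell^3/12)$. By the exponential Markov inequality with parameter $2$, a $b$-chord with ends in these two cells exists with probability at most
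$$32\exp\{-\ell^3/6+2b(\ell+1)+2\ell+4\ell^2/x\}.$$
For $\ell\ge x$, the exponent has derivative at most $-x$ in $\ell$. Since $\ell=x+(i+j)/x$, the sum over $i,j$ is at most a constant times its first term. $\square$

**LEMMA 5.2.** *Let $I$ be an interval of length $\ell$, and let $y>0$. If $\phi$ is Lipschitz with compact support, $\sup|\phi|\le y/\ell$ and $\int\phi'^2\le y^2/\ell$, then*
$$P(Y+\phi\text{ is flat on }I)\le e^{Cy}Q(\ell).$$

PROOF. If $Y+q\phi$ is flat on $I$ and $q\ge0$, then $Y$ is $(2qy/\ell)$-flat on $I$. By Lemma 5.1 and (2.1),
$$P(Y+q\phi\text{ is flat on }I)\le e^{C(\ell+qy)}Q(\ell).\tag{5.3}$$
For $y\ge\ell$, take $q=1$. For $y<\ell$, the Cameron–Martin formula gives
$$\mathcal H(q):=\log P(Y+q\phi\text{ is flat on }I)+\frac{q^2}2\int\phi'^2=\log E\big[e^{q\int\phi'dW};\,Y\text{ is flat on }I\big].$$
So $\mathcal H$ is convex. By (5.3), $\mathcal H(\ell/y)\le\mathcal H(0)+C\ell$. Since $\ell/y>1$, convexity gives $\mathcal H(1)\le\mathcal H(0)+Cy$. $\square$

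For a function $\psi$ on $\mathbb R$, define
$$\|\psi\|_x=\sup_{s\ne s'}\frac{x^2\,|\psi(s)-\psi(s')|}{|s-s'|^{1/3}(x+|s|+|s'|)^{2/3}}.$$

**PROPOSITION 5.1.** *For $\gamma\ge1$, there is an event $\Gamma(x,\gamma)$, determined by $Y$, with $P(\Gamma(x,\gamma))\le e^{C\gamma}Q(x)$. It occurs whenever $Y+\psi$ is $x^{-2}$-flat on $[0,x]$ for some $\psi$ with $\|\psi\|_x\le\gamma$.*

PROOF. Put $\tau=x^{-2}$. For integers $i,j\ge0$, let
$$I_{ij}=[-(i-1)\tau,\;x+(j-1)\tau],\qquad\ell=x+(i+j-2)\tau,\qquad\vartheta=4\gamma x^{-2}\ell^{2/3}.$$
Let $d(s)$ be the distance from $s$ to the complement of $[-i\tau,x+j\tau]$, and set
$$\phi_{ij}=4\vartheta\min(d^{1/3},\,d\,\tau^{-2/3}).$$
Let $\Gamma(x,\gamma)$ be the event that $Y+\phi_{ij}$ is flat on $I_{ij}$ for some $i,j$.

Suppose that $[u,v]\supset[0,x]$ is a $\tau$-chord of $Y+\psi$. Choose $i,j$ with $u\in(-(i+1)\tau,-i\tau]$ and $v\in[x+j\tau,x+(j+1)\tau)$. For $s,s'\in[u,v]$ we have $x+|s|+|s'|\le6\ell$, so $|\psi(s)-\psi(s')|\le\vartheta|s-s'|^{1/3}$. Consequently,
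$$|\Delta_{u,v}\psi(s)|\le2\vartheta\min(s-u,v-s)^{1/3}.$$
On $I_{ij}$ we have $d\ge\tau$, $\min(s-u,v-s)\le2d$ and $\tau\le\vartheta d^{1/3}$. Hence, on $I_{ij}$,
$$\Delta_{u,v}Y\ge-(1+2^{4/3})\vartheta d^{1/3}>-\phi_{ij}.$$
Since $\phi_{ij}$ vanishes at $u$ and $v$, (3.1) shows that $Y+\phi_{ij}$ is flat on $I_{ij}$. So $\Gamma(x,\gamma)$ occurs.

Next,
$$\sup\phi_{ij}\le16\gamma\ell/x^2,\qquad\int\phi_{ij}'^2\le C\vartheta^2\tau^{-1/3}\le C\gamma^2\ell^2/x^4 .$$
So Lemma 5.2 applies with $y=C\gamma\ell^2/x^2$. Together with (2.1), it gives
$$P(Y+\phi_{ij}\text{ is flat on }I_{ij})\le CQ(x)\exp\{C_1\gamma\ell^2/x^2-(\ell^3-x^3)/6\}.$$
If $C_1\gamma>x^3/12$, the asserted bound is trivial for large $C$. Otherwise, for $\ell\ge x$,
$$C_1\gamma\ell^2/x^2\le C_1\gamma+(\ell^3-x^3)/12,\qquad\ell^3-x^3\ge3(i+j-2).$$
Each probability is then at most $Ce^{C_1\gamma}Q(x)e^{-(i+j)/4}$. This also holds for the three pairs with $i+j<2$. Summing over $i,j$ completes the proof. $\square$

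### 5.5. *Proof of Theorem 3.2(c).*

Let $B$ be a Brownian sheet and $\Xi=\sup_{r\le1}\|B(r,\cdot)\|_1$. Let $\Xi_j$ be the supremum over $r\le1$ of the $1/3$-Hölder seminorm of $B(r,\cdot)$ on $[-2^j,2^j]$. By Kolmogorov's criterion and scaling, $E\Xi_j=2^{j/6}E\Xi_0<\infty$. Hence $\Xi\le C\sum_{j\ge0}2^{-2j/3}\Xi_j$ is finite. Fernique's theorem and scaling give
$$P(\Xi>z)\le Ce^{-cz^2},\qquad\sup_{r\le r_0}\|B(r,\cdot)\|_x\overset d=(r_0x^3)^{1/2}\,\Xi .\tag{5.4}$$

By time inversion, $(a,s)\mapsto n^{-1/3}aK(n/a,n^{-1/3}s)$ is a Brownian sheet. So there is a Brownian sheet $B$, independent of $Y_n$, such that for $j\le n$ and $a=n/j$,
$$a^{2/3}Y_j(a^{-1/3}s)=Y_n(s)+B(a-1,s).$$
Put $x'=a^{1/3}x$. If $a\le(\log n)^7$ and $n$ is large, then $a^{2/3}j^{-1/7}\le x'^{-2}$. In that case,
$$H_j(x)\quad\Longrightarrow\quad Y_n+B(a-1,\cdot)\text{ is }x'^{-2}\text{-flat on }[0,x'].\tag{5.5}$$

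For (3.2), the function in (5.5) is in particular $x^{-2}$-flat on $[0,x]$. Condition on $B$ and apply Proposition 5.1. By (5.4), the union has probability at most
$$Q(x)\,E\exp\{C(1+\sqrt{10}\,\Xi)\}\le CQ(x).$$
In particular, $P(H_m(x))\le CQ(x)$ and $P(H_n(y))\le CQ(y)$.

For the first case of (3.3), take $j=m$ and $\gamma=1+c_1(a-1)x^3$. By (5.5), either $\Gamma(x',\gamma)$ occurs for $Y_n$, or $\|B(a-1,\cdot)\|_{x'}>\gamma$. The latter event is independent of $H_n(y)$. Therefore
$$P(H_m(x)\cap H_n(y))\le e^{C\gamma}Q(x')+CQ(y)\exp\{-cc_1^2x^3(a-1)/a\}.$$
By (2.1), $Q(x')\le CQ(x)e^{-(a-1)x^3/6}$. Since $Q(y)\le Q(x)$ and $(a-1)/a=1-m/n$, a small $c_1$ gives the claim.

For the second case, put $\psi_1(s)=n^{-1/3}K(m,n^{-1/3}s)$, and let $\psi_2$ be a copy of $\psi_1$ independent of $K$. Then $Y'=Y_n-\psi_1+\psi_2$ has the law of $Y$ and is independent of $Y_m$. The difference $\psi_1-\psi_2$ is a Wiener process multiplied by $(2m/n)^{1/2}$. On $H_n(y)$, either $\Gamma(y,1)$ occurs for $Y'$, or $\|\psi_1-\psi_2\|_y>1$. Hence, by (5.4),
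$$P(H_m(x)\cap H_n(y))\le CQ(x)Q(y)+C\exp\{-cn/(my^3)\}.$$
When $n/m>y^7$, the last term is at most $Ce^{-cy^4}\le CQ(y)^2\le CQ(x)Q(y)$. $\square$
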